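# A Comon Theorem for Generic Invertible Bilinear, Linear-Quadratic and Polynomial Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) has long been applied to bilinear and linear-quadratic mixtures, without the guarantee that Comon's theorem provides for linear ones. We establish such a guarantee with only as many observations as sources. The sources are independent and have arbitrary probability densities. The mixing function must be a diffeomorphism on a connected open set carrying the sources, and its coefficients must avoid a proper algebraic set which does not depend on the sources. The separating system is any continuous inverse of any function in the same model class.

For bilinear and multilinear mixtures, we prove that independent outputs always equal the sources up to permutation, scale and offset, even if several sources are Gaussian. For linear-quadratic and full polynomial mixtures, the same holds if and only if at most one source is Gaussian. For two-source bilinear mixtures, we determine the exceptional coefficients exactly. Finally, we prove a Darmois–Skitovich theorem for all algebraic diffeomorphisms between products of intervals, assuming positive continuous densities. A source which remains mixed must locally have an algebraic score function or a Gaussian form in a coordinate with algebraic derivative.

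**Keywords:** nonlinear blind source separation, independent component analysis, bilinear and linear-quadratic mixtures, separability and identifiability, Darmois–Skitovich theorem, monodromy

## 1. Introduction

Blind source separation (BSS) recovers unknown sources from observed mixtures by adapting a separating system until some principle is met. A separability analysis determines whether this principle can also be met by wrong outputs. For linear mixtures and the independence principle, Comon [4] gave the answer: there are no spurious solutions when at most one source is Gaussian. For unrestricted nonlinear mixtures, spurious solutions abound [10].

Bilinear and linear-quadratic mixtures lie between these extremes. Deville [5] showed that their nonlinearity can itself remove indeterminacies. Under linear independence conditions, the factorization of a bilinear mixture of $M$ sources is essentially unique, whereas a linear-quadratic factorization leaves linear combinations of the sources undetermined. This analysis needs at least $M(M+1)/2$ observations.

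With only $M$ observations, fitting the model cannot suffice: the observations fill an open set, and nearby mixing functions fit them equally well. ICA methods for this determined case therefore require the outputs to be independent [6], [9], [18]. To our knowledge, it has not been proved that they then separate the sources for general source densities. Earlier analyses are summarized in Appendix A.

We prove this for generic mixing functions which are invertible on a connected open set carrying the sources (Theorem 2). Three features matter.

- **All source densities are covered.** No smoothness, moment or genericity condition is imposed on them.
- **Only the true mixing function must be generic.** The competing functions range over the whole model class, including its degenerate members.
- **The contrast found in [5] persists with $M$ observations.** Linear-quadratic mixtures retain the Gaussian exception of linear ICA. Bilinear mixtures have no exceptional densities.

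The proof starts from the change-of-variables identity between the source and output densities on one small box. Unless a source is already extracted, this identity forces the log-densities to be analytic and to extend along complex paths. We follow it to a complex point where two solutions of the mixing equations merge. The identity forces the competing model to be singular there too. Comparing the different solutions then shows that the sources are rational, and finally affine, functions of the outputs.

Sections 2 and 3 define the models and the separation principle. Section 4 contains the main analysis, and Section 5 treats two bilinear configurations. Section 6 removes genericity, in exchange for conditions on the densities. Section 7 concludes.

## 2. Mixing models

We consider $M\ge2$ real sources $s=(s_1,\dots,s_M)$ and $M$ noiseless observations $x=f(s)$, with

$$f_i(s)=\sum_{e\in E_M}a_{ie}\,s_1^{e_1}\cdots s_M^{e_M},\qquad i=1,\dots,M. \tag{1}$$

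Fix $d\ge2$. The exponent sets are of one of two kinds.

- In the **polynomial model**, $E_n=\{e\in\mathbb N^n:\ \sum_j e_j\le d\}$. The case $d=2$ is the linear-quadratic model.
- In the **multilinear model**, $E_n=\{e\in\{0,1\}^n:\ \sum_j e_j\le d\}$. The case $d=2$ is the bilinear model.

The class of all functions (1) of the chosen model is denoted by $\mathcal F$. Constant terms are allowed, but our assumptions are unaffected by their values. Models without constant terms are therefore covered too.

The two-source bilinear model reads $x=c+a_1s_1+a_2s_2+b\,s_1s_2$, with vector coefficients. Suppose its Jacobian is not identically zero. If $b\ne0$, choose coordinates in which $b=(0,1)^T$ and write $x_2$ as a product of shifted sources plus a constant. An invertible affine change of $x$, together with a permutation, scaling and shift of the sources, thus reduces the model to one of

$$\text{(I)}\ \ (s_1+s_2,\ s_1s_2),\qquad \text{(II)}\ \ (s_1,\ s_1s_2),\qquad \text{(III)}\ \ (s_1,\ s_2). \tag{2}$$

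Type III corresponds to $b=0$. Type I corresponds to

$$\det(a_1,b)\,\det(a_2,b)\ne0. \tag{3}$$

The critical values of the three types form, respectively, a parabola, a point and the empty set.

## 3. Separating structure and separation principle

Let $\Omega$ be an open set carrying the sources, on which $f$ is a diffeomorphism. A **separating system** consists of a function $g\in\mathcal F$, which estimates $f$, and a continuous map $G:f(\Omega)\to\mathbb R^M$ such that

$$g(G(x))=x\qquad\text{for all }x\in f(\Omega).$$

Its output is $y=G(x)$. As in [5], the direct model fits the observations exactly, and no formula for its inverse is needed.

The separation principle requires $y_1,\dots,y_M$ to be mutually independent. For independent sources it is met by $g=f$ and $G=f^{-1}$. We aim to find all its solutions.

## 4. Uniqueness of the independent decomposition

### 4.1. Notations

We write $J_f$ for the Jacobian determinant. A *box* is a product of open intervals. *Generic* means outside a proper complex algebraic subset. The symbols $\Lambda$ and $\Pi$ denote an invertible diagonal matrix and a permutation matrix.

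An analytic function is *algebraic* if it satisfies a nontrivial polynomial equation with polynomial coefficients, and *transcendental* otherwise. Algebraic functions are preserved by arithmetic operations, differentiation, composition, local inversion and restriction to lines.

Set $D_n=n!\operatorname{vol}(\operatorname{conv}E_n)$ and $D=D_M$. Thus $D_n=d^n$ for the polynomial model and $D_n=2^n-n$ for the bilinear model. We use two classical results.

- **Bernstein–Kushnirenko** [2]. A system of $n$ equations with exponents in $E_n$ has at most $D_n$ isolated solutions with nonzero complex coordinates. It has exactly $D_n$ for generic coefficients.
- **Bertini** [15, Theorem 3.3.1]. Under a morphism from an irreducible variety to projective space, the preimage of a generic linear subspace is irreducible if its codimension is smaller than the dimension of the image.

For the two-source bilinear model, $D=2$ and $D_1=1$. In all other cases,

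$$D\ge D_{M-1}+2. \tag{4}$$

This is clear for the polynomial model. For the multilinear model with $M\ge3$, let $\epsilon_j$ be the unit vectors. The pyramid with base $\operatorname{conv}E_{M-1}$ and apex $\epsilon_M$ has normalized volume $D_{M-1}$. Adding the cube vertices $\epsilon_1+\epsilon_M$ and $\epsilon_2+\epsilon_M$ increases this integer twice.

### 4.2. Assumptions

The first assumption concerns only the mixing coefficients. In it, $f$ is viewed as a map of $\mathbb C^M$.

**Assumption 1.**

(a) There is a constant $C$ such that $|s^e|\le C(1+\|f(s)\|)$ for all $s\in\mathbb C^M$ and $e\in E_M$.

(b) For generic $x$, the equation $f(s)=x$ has $D$ solutions.

(c) The critical set $Z=\{J_f=0\}$ is irreducible, and for some $x$ the equation has exactly $D-1$ distinct solutions.

Among the forms (2), type I meets this assumption, whereas types II and III violate (a). For two-source bilinear mixtures, Assumption 1 is therefore equivalent to (3).

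**Proposition 1.** *For every $M\ge2$, $d\ge2$ and both models, Assumption 1 holds outside a proper algebraic set of coefficients. In particular, it holds for almost all real coefficients.*

The proof is given in Appendix B.

**Assumption 2.** The sources are independent and have probability densities $p_1,\dots,p_M$. They lie almost surely in a connected open set $\Omega$ on which $f$ is injective and $J_f\ne0$.

For $d=2$, injectivity is automatic if $\Omega$ is convex and $J_f\neq0$ on it. Indeed, $f(s)-f(s')$ equals the Jacobian matrix at $(s+s')/2$ applied to $s-s'$.

### 4.3. Structure of the densities

In this subsection, $h$ is any analytic algebraic map with nonvanishing Jacobian on a connected open set $U\subset\mathbb R^M$, and $y=h(s)$. Locally, $s$ and $y$ are two coordinate systems. We say that output $k$ **extracts** source $j$ if $ds_j\wedge dy_k\equiv0$, that is, if $y_k$ is locally a function of $s_j$ alone.

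Let $p=\prod_jp_j$ and $q=\prod_kq_k$ be products of probability densities. We study the identity

$$p(s)=q(h(s))\,|J_h(s)|\qquad\text{for almost all }s\in U. \tag{5}$$

**Lemma 1.** *Suppose that (5) holds, that $\int_Up>0$ and that no source is extracted. After modification on null sets, all $p_j(s_j)$ and $q_k(y_k)$ are positive and continuous on some box in $U$.*

**Proof** The points where some $ds_j\wedge dy_k$ vanishes form a closed null set. Choose a compact product of intervals $K=\prod_jK_j\subset U$ which avoids this set and satisfies $\int_Kp>0$.

Fix $j$, and let $s'\in K'$ denote the other coordinates. Taking $M$-th roots in (5) and integrating gives, for almost all $s_j\in K_j$,

$$c_j\,p_j(s_j)^{1/M}=\int_{K'}\prod_kq_k(h_k(s))^{1/M}\,|J_h(s)|^{1/M}\,ds',\qquad 0<c_j<\infty.$$

The gradient of $h_k$ with respect to $s'$ does not vanish on $K$. A change of variables therefore gives

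$$\int_{K'}|F(h_k(s))|^M\,ds'\le C\int_{\mathbb R}|F|^M$$

for all $F\in L^M(\mathbb R)$, uniformly in $s_j$.

Approximate each $q_k^{1/M}$ in $L^M$ by continuous functions. Hölder's inequality shows that the integral defining $c_jp_j^{1/M}$ is a uniform limit of continuous functions of $s_j$. Hence $p_j$ is continuous on $K_j$, and it is positive on a subinterval.

By (5), $q$ is then positive and continuous on an open set. Integrating out all variables but one over a box in this set gives the same property for each $q_k$. ∎

Where the densities are positive, taking logarithms in (5) yields an equation of the form

$$\sum_j\alpha_j(s_j)-\sum_k\beta_k(y_k)=\log|J_h(s)|. \tag{6}$$

Write $\varphi_j=\alpha_j'$, $\psi_k=\beta_k'$ and $A_{jk}=\partial s_j/\partial y_k$.

**Lemma 2.** *Let continuous functions satisfy (6) on a box, with $\alpha_j=0$ and $\beta_k=0$ whenever output $k$ extracts source $j$. On a smaller box, all these functions are analytic, and the following statements hold.*

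*(i) If $\varphi_j$ is transcendental, then $\varphi_j=u_j'v_j$, where $u_j'$ and $v_j'$ are algebraic and $u_j'$ does not vanish. Moreover, $u_j(s_j)$ is a sum of functions of the individual $y_k$.*

*(ii) If $\varphi_j$ is transcendental and $\psi_k$ is algebraic, then $A_{jk}\equiv0$.*

*The same statements hold with $s$ and $y$ exchanged. In particular, there is a finite set $F\subset\mathbb C$ such that all $\alpha_j$ and $\beta_k$ continue holomorphically along every path avoiding $F$.*

**Proof** Shrink the box so that the differentials $ds_j$ and $dy_k$ of the remaining terms of (6) are pairwise nonproportional everywhere. The analytic wave front set of a function of $s_j$ consists of multiples of $ds_j$, and likewise for $y_k$ [8, Theorem 8.5.1]. By (6), the wave front set of each term is contained in the union of those of the others. It is therefore empty, so each term is analytic [8, Theorem 8.4.5].

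Differentiating (6) with respect to $y_k$, and then $y_l$ with $l\ne k$, gives

$$\psi_k=\sum_jA_{jk}\varphi_j+r_k, \tag{7}$$

$$0=\sum_j\Big(A_{jk}A_{jl}\,\varphi_j'+\frac{\partial A_{jk}}{\partial y_l}\,\varphi_j\Big)+\frac{\partial r_k}{\partial y_l}, \tag{8}$$

with $r_k$ algebraic.

Restrict these equations to a line parallel to the $s_j$ axis. There $\varphi_i$ and $\varphi_i'$ are constant for $i\ne j$, so the terms with $i\ne j$ are algebraic in $s_j$. Equation (7) gives (ii). Equation (8) shows that its $j$-th summand is algebraic on every such line.

Suppose $\varphi_j$ is transcendental. Source $j$ is then not extracted, so $A_{jk}A_{jl}\not\equiv0$ for some $k\ne l$. A line on which this product is not identically zero yields

$$\varphi_j'=\lambda\varphi_j+\mu,$$

where $\lambda$ and $\mu$ are algebraic functions of $s_j$. Substitute this into the $j$-th summand of (8), now for arbitrary $k\ne l$ and an arbitrary line. The coefficient of the transcendental function $\varphi_j$ must vanish:

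$$\lambda A_{jk}A_{jl}+\frac{\partial A_{jk}}{\partial y_l}\equiv0.$$

On a smaller interval, choose $u_j$ with $u_j''=\lambda u_j'$ and $u_j'\ne0$. The last identity says that all mixed derivatives $\partial^2u_j(s_j)/\partial y_k\partial y_l$ vanish. Thus $u_j(s_j)$ is a sum of functions of the individual $y_k$, and $u_j'(s_j)A_{jk}$ depends only on $y_k$.

Start from a point where $A_{jk}A_{jl}\ne0$ and vary only $y_l$. Along this line, $s_j$ is an invertible algebraic function of $y_l$, and $u_j'(s_j)$ is a constant divided by $A_{jk}$. Hence $u_j'$ is algebraic. The function $v_j=\varphi_j/u_j'$ has the algebraic derivative $\mu/u_j'$, which proves (i).

The hypotheses are symmetric in $s$ and $y$. The final statement holds because algebraic functions, their primitives and their products continue along all paths avoiding a finite set. ∎

### 4.4. Structure of the critical values

From here to the end of Section 4, $f$ meets Assumption 1. By (a), it is a proper, hence finite, map of $\mathbb C^M$. Every equation $f(s)=x$ has $D$ solutions counted with multiplicity, and the multiple solutions are the critical ones.

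The set $B=f(Z)$ of critical values is an irreducible hypersurface. Outside $B$, the solutions form $D$ local holomorphic **branches** $s(x)$.

**Lemma 3.** *Over a generic point of $B$ there are one double solution and $D-2$ simple solutions. Continuation along loops in $\mathbb C^M\setminus B$ induces every permutation of the branches. Moreover, $\deg B>D_{M-1}$.*

**Proof** The number of distinct solutions is lower semicontinuous, and it is at most $D-1$ on $B$. By (c) and irreducibility, it equals $D-1$ at generic points of $B$.

A generic line meets $B$ in $\deg B$ such points. A small loop in the line around one of them acts as a transposition or as the identity. By Bertini's theorem, the preimage of the line is irreducible, so these loops generate a transitive group.

A transitive group generated by transpositions is the full symmetric group, and at least $D-1$ transpositions are needed. Hence $\deg B\ge D-1>D_{M-1}$ by (4). In the two-source bilinear case, $B$ is a parabola and $D_1=1$. ∎

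The loops may be perturbed to avoid any additional hypersurface. The next lemma prevents any competing output from being constant or infinite along $B$.

**Lemma 4.** *Let $g\in\mathcal F$ with $J_g\not\equiv0$. Let $Q_k(x,\tau)$ be the irreducible polynomial such that $Q_k(g(y),y_k)\equiv0$. Then neither its leading coefficient in $\tau$, nor $Q_k(\cdot,c)$ for any $c\in\mathbb C$, vanishes identically on $B$.*

**Proof** Let $m$ be the degree of $Q_k$ in $x$. Consider the points $y$ with nonzero coordinates and $J_g(y)\ne0$. Their images under $y\mapsto(g(y),y_k)$ cover the hypersurface $Q_k=0$, except for a subset of dimension at most $M-1$.

For generic $c$, the polynomial $Q_k(\cdot,c)$ is square-free of degree $m$, and the exceptional subset meets $\tau=c$ in dimension at most $M-2$. A generic line $\ell$ therefore meets $\{Q_k(\cdot,c)=0\}$ in $m$ distinct points. Each has the form $g(y)$, with $y$ as above and $y_k=c$.

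Since $g$ is locally injective there, these $y$ are isolated solutions of the conditions $y_k=c$, $g(y)\in\ell$. After substituting $y_k=c$, these are $M-1$ equations with exponents in $E_{M-1}$. Thus $m\le D_{M-1}<\deg B$.

The polynomials in the statement have degree at most $m$. They are nonzero: otherwise $\tau-c$ would divide $Q_k$, making $y_k$ constant. None can therefore vanish on the irreducible hypersurface $B$. ∎

We denote by $R_j$ the corresponding polynomials for $g=f$.

**Lemma 5.** *If $s(x)$ and $\tilde s(x)$ are distinct branches, then $ds_j\wedge d\tilde s_j\not\equiv0$ for every $j$.*

**Proof** Suppose this form vanishes for one pair. By Lemma 3, it vanishes for every pair.

Near a generic point of $B$, take coordinates $(z,w)$ with $B=\{z=0\}$, and set $z=\zeta^2$. The branches are bounded, and a loop around $B$ permutes them with order at most two. They are therefore holomorphic in $(\zeta,w)$. Two of them, $s^+$ and $s^-$, agree on $\zeta=0$.

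By Lemma 4 applied to $R_j$, their common $j$-th coordinate is not constant on $\zeta=0$. Near a point where its differential is nonzero, the vanishing of $ds_j^+\wedge ds_j^-$ gives $s_j^-=\theta(s_j^+)$ for some holomorphic $\theta$. Setting $\zeta=0$ shows that $\theta$ is the identity. By Lemma 3 again, all branches have the same $j$-th coordinate.

For generic $x$, all $D$ solutions then lie in one hyperplane $s_j=c$. They are simple and have nonzero coordinates. They remain isolated solutions of $M-1$ generic linear combinations of the equations on this hyperplane. This gives $D\le D_{M-1}$, a contradiction. ∎

### 4.5. Elimination of spurious solutions

**Lemma 6.** *Let $g\in\mathcal F$. Let $h$ be analytic with nonvanishing Jacobian on a connected open set $U$, with $g\circ h=f$. If (5) holds and $\int_Up>0$, then $s$ is a rational function of $y=h(s)$.*

**Proof** We have $J_g\not\equiv0$, and $h$ is algebraic. Choose a hypersurface $\Sigma\supset B$ outside which both $f$ and $g$ are finite unramified coverings. Near a generic point of $f(U)$ we have an initial pair of branches, $s(x)$ and $y(x)=h(s(x))$. They continue together along every path avoiding $\Sigma$.

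Suppose every loop which fixes $y(x)$ also fixes $s(x)$. Then $s(g(y))$ is a single-valued algebraic function of $y$, and so it is rational. It remains to exclude a loop $\gamma$ which fixes $y(x)$ and carries $s(x)$ to a different branch $\tilde s(x)$.

*Case 1: some output $k$ extracts a source $j$.* Continuing $ds_j\wedge dy_k=0$ along $\gamma$ gives $d\tilde s_j\wedge dy_k=0$. Hence $ds_j\wedge d\tilde s_j=0$, contrary to Lemma 5.

*Case 2: no source is extracted.* Apply Lemmas 1 and 2, and take the initial point in the image of the resulting box. Since $J_h=J_f(s)/J_g(y)$, equation (6) becomes

$$J_f(s(x))=\pm J_g(y(x))\,\exp\Big(\sum_j\alpha_j(s_j(x))-\sum_k\beta_k(y_k(x))\Big). \tag{9}$$

Before choosing $\gamma$, enlarge $\Sigma$ by the zero sets of $R_j(\cdot,c)$ and $Q_k(\cdot,c)$ for $c\in F$, and by those of the leading coefficients of $R_j$ and $Q_k$. Outside $\Sigma$, all coordinates of all branches avoid $F$. Thus (9) continues along every path avoiding $\Sigma$.

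Choose a generic $x^*\in B$. By Lemma 4, none of the polynomials just listed vanishes at $x^*$. Approach $x^*$ along a segment which otherwise avoids $\Sigma$. Each coordinate $s_j(x)$ or $y_k(x)$ converges to a root of $R_j(x^*,\cdot)$ or $Q_k(x^*,\cdot)$. This limit is finite and lies outside $F$.

Every continuation of the exponential in (9) therefore has a finite nonzero limit. For every pair of branches obtained by continuing the initial pair, we conclude that

$$s(x)\text{ tends to a critical point of }f\iff y(x)\text{ tends to a critical point of }g. \tag{10}$$

Suppose $D\ge3$. By Lemma 3, there is a path $\delta$ to the start of the segment with two properties: it carries $s$ to a branch tending to the double solution, and it carries $\tilde s$ to a branch tending to a simple solution. The path $\delta$, and the path $\gamma$ followed by $\delta$, carry $y$ to the same branch. By (10), the limit of this branch is both critical and noncritical for $g$. This is a contradiction.

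Finally, suppose $D=2$, which is the two-source bilinear case. Both branches of $f$ tend to a critical point. By (10), generic points of $B$ are critical values of $g$. From (2), $g$ is therefore of type I, with the same parabola $\Delta(x)=0$ as $f$. The fields $\mathbb C(s)$ and $\mathbb C(y)$ both equal $\mathbb C(x,\sqrt\Delta)$, which proves the claim. ∎

We can now state the local identifiability result. It uses the densities on just one open set of positive probability.

**Theorem 1.** *Let $f$ meet Assumption 1, and let $g\in\mathcal F$ be arbitrary. Let $h$ be analytic with nonvanishing Jacobian on a connected open set $U$, with $g\circ h=f$. Suppose that two products of probability densities satisfy (5) and that $\int_Up>0$.*

*Then $h$ is the restriction of an invertible affine map, and $g=f\circ h^{-1}$ everywhere. In the multilinear model, $h(s)=\Lambda\Pi s+c$.*

**Proof** By Lemma 6, $s=\rho(y)$ with $\rho$ rational, and $f\circ\rho=g$ identically. Assumption 1(a) gives

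$$|\rho(y)^e|\le C(1+\|g(y)\|),\qquad e\in E_M, \tag{11}$$

wherever $\rho$ is defined in $\mathbb C^M$. Each $\rho_j$ is thus locally bounded, so it is a polynomial.

In the polynomial model, (11) shows that $\rho_j^d$ has degree at most $d$. Hence $\rho$ is affine.

In the multilinear model, (11) shows that $\rho_i\rho_j$ has degree at most one in each variable whenever $i\ne j$. Each variable therefore occurs in at most one component of $\rho$, and with degree one. All $M$ components are nonconstant, so each is an affine function of its own single variable.

In both cases, $\rho$ is the inverse of $h$ on a real open set. It is therefore real and invertible, and $h=\rho^{-1}$ on $U$ by analyticity. ∎

The main result follows.

**Theorem 2.** *Under Assumptions 1 and 2, the following statements hold.*

*(i) In the bilinear and multilinear models, every separating system with independent outputs satisfies*

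$$y=\Lambda\Pi s+c,\qquad g(\Lambda\Pi s+c)=f(s)\quad\text{for all }s\in\Omega. \tag{12}$$

*(ii) In the linear-quadratic and polynomial models, every separating system with independent outputs satisfies (12) if and only if at most one source is Gaussian.*

**Proof** The map $h=G\circ f$ is continuous and injective on $\Omega$. Since $g(\mathbb R^M)$ contains an open set, $J_g\not\equiv0$.

The output has a density. Indeed, if $N$ is a null set, so is $g(N)$, and

$$\Pr(y\in N)\le\Pr(x\in g(N))=0.$$

By independence, this density is a product $q$.

Outside a proper algebraic subset, $g$ is an unramified covering, so its continuous inverse $G$ is an analytic branch. Choose a small box $U\subset\Omega$ of positive probability whose image under $f$ avoids this subset. The injectivity of $h$ gives (5) on $U$. By Theorem 1, there is an invertible affine $\rho$ with $g=f\circ\rho$ and $\rho\circ h=\mathrm{id}$ on $U$.

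On all of $\Omega$, we have $f\circ\rho\circ h=f$. The set where $\rho(h(s))=s$ is closed in $\Omega$. It is also open, because $f$ is locally injective. Since $\Omega$ is connected, $h=\rho^{-1}$ throughout $\Omega$. This proves (i).

For (ii), we have obtained $y=Ws+c$ with $W$ invertible. The Darmois–Skitovich theorem [12] states that an independent source entering two independent linear forms is Gaussian. Each non-Gaussian source thus enters exactly one output, and these outputs are distinct because $W$ is invertible.

This gives (12) if no source is Gaussian. If only $s_M$ is Gaussian, relabeling gives, up to offsets,

$$y_j=\lambda_js_j+\nu_js_M\quad(j<M),\qquad y_M=\nu_Ms_M.$$

The conditional law of $y_j$ given $s_M$ is a fixed law translated by $\nu_js_M$. Independence of $y_j$ and $y_M$ forces $\nu_j=0$.

Conversely, two Gaussian sources can be standardized and rotated without losing independence. The polynomial model is stable under affine substitutions, so this gives a separating system which violates (12). ∎

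Under these conditions, with at most one Gaussian source in case (ii), the mutual information of the outputs has no spurious global minimizers.

## 5. Two bilinear configurations

### 5.1. Two sources

For two sources, the condition on the coefficients is exact.

**Theorem 3.** *Let $f$ be a two-source bilinear function with $J_f\not\equiv0$. Output independence implies (12) for all sources meeting Assumption 2 if and only if (3) holds.*

**Proof** Sufficiency is Theorem 2. For type III in (2), take two standard Gaussian sources and rotate them.

For type II, let $s_1$ have density $s_1e^{-s_1}$ on $(0,\infty)$, and let $s_2$ be uniform on $(0,1)$. The outputs

$$y=(x_2,\ x_1-x_2)=(s_1s_2,\ s_1(1-s_2))$$

are independent standard exponential variables. They are produced by the separating system with $g(y)=(y_1+y_2,y_1)$, and they violate (12). ∎

The last example is a case of the beta–gamma property characterized by Lukacs [16]. It shows that excluding Gaussian sources would not suffice for all bilinear mixtures.

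For the model of [9],

$$x_1=s_1-l_1s_2-q_1s_1s_2,\qquad x_2=s_2-l_2s_1-q_2s_1s_2,$$

where $l_i$ and $q_i$ are scalar coefficients, condition (3) reads $(q_1+l_1q_2)(q_2+l_2q_1)\ne0$.

### 5.2. Several Gaussian sources

Our assumptions are compatible with several Gaussian sources. Consider

$$f(s)=(s_1+s_2s_3,\ \ s_2+s_1s_3,\ \ s_3-s_1s_2).$$

On the convex set $\Omega=\mathbb R^2\times(-\tfrac12,\tfrac12)$,

$$J_f=1+s_1^2+s_2^2-s_3^2-2s_1s_2s_3\ \ge\ \tfrac34+\tfrac12(s_1^2+s_2^2).$$

The Jacobian of every three-source bilinear function has degree at most two in $(s_1,s_2)$. All sufficiently close bilinear functions therefore have positive Jacobian on $\Omega$, and almost all of them meet Assumption 1. For these functions, ICA separates two Gaussian sources and a third source with any density on $(-\frac12,\frac12)$. This is impossible for linear mixtures.

## 6. Extension to arbitrary algebraic mixtures

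We now drop Assumption 1 and all bounds on degrees. For polynomial mixing and separating models, the global transform $h=G\circ f$ is algebraic wherever it is analytic. We consider any such transform between boxes, which may be unbounded.

Call a positive density on an interval **exceptional** if every subinterval contains a smaller interval on which the density is analytic and has one of the following forms.

- **Form A:** the score function $p'/p$ is algebraic.
- **Form B:** $p=|u'|\exp(c_2u^2+c_1u+c_0)$, where $u'$ is algebraic and does not vanish.

**Theorem 4.** *Let $h$ be an analytic algebraic diffeomorphism from a box $\prod_jI_j$ onto a box. Let the sources be independent and lie in $\prod_jI_j$, with $p_j$ positive and continuous on $I_j$. Suppose the components of $y=h(s)$ are independent.*

*Then every source whose density is not exceptional is extracted by an output. If at most one source density is exceptional, $h$ is a permutation followed by componentwise transforms.*

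The proof is given in Appendix C.

Both forms are needed. The example in Theorem 3 has Form A. Two independent standard log-normal sources, with $y=(s_1s_2,\ s_1/s_2)$, have Form B with $u=\log$, and their scores are transcendental.

In both forms, the score continues holomorphically along all paths avoiding a finite set. A density which extends meromorphically to $\mathbb C$ with infinitely many zeros or poles is therefore not exceptional. This covers the logistic and hyperbolic secant densities, and their truncations to intervals.

It also covers finite mixtures of at least two distinct Gaussian densities. If such a mixture had finitely many complex zeros, Hadamard's theorem would make it a polynomial times the exponential of a quadratic. This is impossible, since exponentials of polynomials with nonconstant differences are linearly independent over the polynomials.

## 7. Conclusion and future work

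For generic mixtures which are invertible on a connected open set carrying the sources, independence is a valid separation principle with only $M$ observations. It allows all source densities in the bilinear and multilinear models. In the linear-quadratic and polynomial models, it fails exactly when two or more sources are Gaussian.

These results concern exact distributions. They do not address sources without densities, fewer observations than sources, noise, finite samples or local minima of practical criteria. For non-invertible mixtures, Theorem 1 applies only where the single-branch identity (5) is available. We also do not claim that every exceptional density of Section 6 occurs in a non-separable mixture.

## Appendix A. Earlier analyses and origin of the tools

Separability by independence was established for linear mixtures in [4] and, under additional conditions, for post-nonlinear mixtures in [21]. ICA methods for second-order mixtures were developed in [9], [18] for the determined case and in [7] for the overdetermined case. They are surveyed in [6].

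The closest uniqueness results for these models rely on other information. The analysis in [5] needs an extended mixing matrix of full column rank, as does the affine identification of polynomial decoders in [1]. The algorithms of [13] rely on nonnegativity and on each source appearing unmixed in the data.

Other nonlinear results concern conformal maps [3], or piecewise affine maps with Gaussian mixture priors [14]. Manring and Huang [17] treat analytic mixing functions with Laplace-like sources, by exploiting the kinks of their densities. Their mixing class is wider than ours, whereas Theorem 2 needs no particular feature of the densities. Densities for which particular rational maps preserve independence are studied in [16], [20].

Gaining regularity by integrating a functional equation, as in Lemma 1, is a standard method [11]. Taking mixed derivatives of log-densities is classical in characterization problems [12]. Equation (6) is an inhomogeneous abelian functional equation, and the idea of deriving differential equations and continuing their solutions goes back to Abel; see [19]. Lemma 3 and Appendix B adapt standard arguments on generic projections. The step specific to the present analysis is the comparison (10) of the two models on their complex critical sets, made possible by the degree bound of Lemma 4.

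## Appendix B. Proof of Proposition 1

The two-source bilinear case was settled in Section 4.2, so we exclude it. Let $V$ be the complex span of the monomials $s^e$, $e\in E_M$. The algebraic conditions verified below are constructible in the coefficients. We may therefore first fix generic $f_1,\dots,f_{M-1}$ and then choose a generic $f_M\in V$.

**Condition (a).** Let $X$ be the projective closure of the image of $s\mapsto(s^e)_{e\in E_M}$. Its intersection with the hyperplane where the constant monomial vanishes has dimension $M-1$. Hence $M$ generic linear forms have no common zero on this intersection. The ratio

$$\frac{\max(1,|f_1(s)|,\dots,|f_M(s)|)}{\max_e|s^e|}$$

thus extends to a positive continuous function on the compact set $X$. This gives (a).

**Condition (b).** For generic $(f,x)$, the system $f-x$ has generic coefficients, and it has no solution on a coordinate hyperplane. The Bernstein–Kushnirenko theorem gives $D$ solutions.

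**Irreducibility of $Z$.** For $a\in V$, let $\xi(a)=\sum_j\xi_j\,\partial a/\partial s_j$ be the Jacobian determinant of $(f_1,\dots,f_{M-1},a)$. For a generic choice, no $\xi_j$ is identically zero.

At any fixed point, the differentials of $f_1,\dots,f_{M-1}$ can be chosen freely. Rank-deficient $(M-1)\times M$ matrices have codimension two. Hence, generically, the common zero set of the $\xi_j$ has codimension at least two.

Outside this set, the functions $\xi(a)$ define a morphism to projective space, from whose value $s$ can generically be recovered. In the polynomial model,

$$2s_j=\xi(s_j^2)/\xi(s_j).$$

In the multilinear model, for distinct $j,k,l$ and with $\xi_j=\xi(s_j)$,

$$2s_j=\frac{\xi_l\,\xi(s_js_k)+\xi_k\,\xi(s_js_l)-\xi_j\,\xi(s_ks_l)}{\xi_k\xi_l}.$$

The image therefore has dimension $M\ge2$. By Bertini's theorem, $Z=\{\xi(f_M)=0\}$ is nonempty and irreducible outside the common zero set of the $\xi_j$. That set is too small to contain a component of $Z$, so $Z$ is irreducible.

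**A point with $D-1$ solutions.** By Sard's theorem, the differentials of $f_1,\dots,f_{M-1}$ are independent along the curve $\Gamma=\{f_1=\dots=f_{M-1}=0\}$ when their constant terms are generic.

The pairs $(s,a)$ such that $s$ is critical for $a|_\Gamma$ form a smooth variety of dimension $\dim V$. By Sard's theorem again, a generic $a$ has only nondegenerate critical points on $\Gamma$, and these vary holomorphically with $a$.

The derivative of a critical value $a(s(a))$ in the direction $b\in V$ is $b(s(a))$. Since $V$ separates points, two such critical values cannot agree on an open subset of $V$. They are therefore distinct for generic $a$.

Thus, for generic $f$, each point of the axis $x_1=\dots=x_{M-1}=0$ has at most one multiple preimage, and its multiplicity is two. Composing $f$ with a generic affine map preserves genericity, so the same holds on a generic line. Such a line meets $B$, and a point of intersection has exactly $D-1$ preimages. ∎

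## Appendix C. Proof of Theorem 4

The output density is positive and continuous on the target box, and so are its factors.

If output $k$ extracts source $j$, then $y_k$ is an algebraic diffeomorphic function of $s_j$ on the whole interval $I_j$. Replace this output by $s_j$. This preserves the hypotheses and makes the two corresponding factors cancel in (5). We obtain (6), with zero functions for the extracted pairs and log-densities for all other indices.

Fix a source $j$ which is not extracted, and a subinterval of $I_j$. Apply Lemma 2 in a box whose $j$-th side lies in this subinterval. If $\varphi_j$ is algebraic, Form A holds. Suppose it is transcendental.

**Reduction to transcendental scores.** Let $\mathcal I$ and $\mathcal K$ be the sets of indices for which $\varphi_i$ and $\psi_k$ are transcendental. By Lemma 2(ii) and its symmetric version, $s_{\mathcal I}$ depends only on $y_{\mathcal K}$, and conversely.

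The vanishing of the relevant derivatives extends to the whole boxes by analyticity. Thus $h$ induces a diffeomorphism between the two corresponding smaller-dimensional boxes. Both subvectors have independent components. We may therefore discard the other variables and assume that all scores are transcendental.

**Linearization.** Lemma 2(i) gives $\varphi_i=u_i'v_i$ and $\psi_k=w_k'z_k$, with $u_i',v_i',w_k',z_k'$ algebraic. Use $u_i(s_i)$ and $w_k(y_k)$ as local coordinates. The derivative

$$C_{ik}=\frac{\partial u_i}{\partial w_k}=\frac{u_i'A_{ik}}{w_k'}$$

is algebraic. It depends only on $y_k$, because $u_i$ is a sum of functions of the individual outputs.

Dividing (7) by $w_k'$ shows that $z_k-\sum_iC_{ik}v_i$ is algebraic. Differentiating in $y_k$ shows that $\sum_iC_{ik}'(y_k)\,v_i(s_i)$ is algebraic. Restrict this sum to lines parallel to the $s_i$ axis. Since $v_i$ is transcendental, $C_{ik}'\equiv0$. Hence $u=Cw+\text{const}$ for a constant invertible matrix $C$.

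**Gaussian form.** Put $\hat\alpha_i(u_i)=\log(p_i/|u_i'|)$ and $\hat\beta_k(w_k)=\log(q_k/|w_k'|)$. By (5), the difference $\sum_i\hat\alpha_i-\sum_k\hat\beta_k$ is constant. Taking Hessians in $w$ gives

$$C^T\operatorname{diag}(\hat\alpha_i'')\,C=\operatorname{diag}(\hat\beta_k''),$$

and therefore

$$C_{jk}\,\hat\alpha_j''(u_j)=(C^{-1})_{kj}\,\hat\beta_k''(w_k).$$

Source $j$ is not extracted, so row $j$ of $C$ has two nonzero entries $C_{jk}$ and $C_{jl}$. Varying $w_l$ alone changes $u_j$ but not the right-hand side. Thus $\hat\alpha_j''$ is constant, which is Form B. This proves the first assertion.

**The last source.** If at most one density is exceptional, relabel so that $y_i=h_i(s_i)$ for $i<M$. The derivative $\partial h_M/\partial s_M$ has constant sign, and $y_M$ is independent of $s'=(s_1,\dots,s_{M-1})$.

For almost every $s'$, the map $h_M(s',\cdot)$ is therefore the monotone map, with this fixed orientation, which transports $p_M$ to $q_M$. Such a map is unique. By continuity, $h_M$ does not depend on $s'$. ∎
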